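\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The height of the GMRES iteration peak at $kh=2$ for a preconditioned
Helmholtz model problem with an absorbing layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reps and Vanroose observed that the number of preconditioned GMRES iterations for
the two-dimensional discrete Helmholtz equation peaks at $k=2/h$. This paper
determines the height of that peak for their model problem, with $h=1/n$, a linear
absorbing layer of angle at most $\pi/4$, and an exactly inverted complex stretched
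grid preconditioner with at most half that angle. For a tolerance
$\varepsilon\le 1/n$ the worst-case number of iterations has the exact order
$n^2\min\{1,\log(1/\varepsilon)/\log^2n\}^{\sigma}$. Here
$\sigma=2\theta_\alpha/(\pi+2\theta_\alpha)<1/3$, and $\theta_\alpha$ is the argument
of the end point of the complex contour. Up to a small power of a logarithm, GMRES
thus needs as many steps as there are unknowns. The lower bound also holds for small
fixed tolerances and, if $\varepsilon\le n^{-3}$, for a centered point source. For
fixed $kh\notin\{2,2\sqrt2\}$, in contrast, $O(n\log(n/\varepsilon))$ steps suffice.
\end{abstract}

\section{Introduction}
Time-harmonic waves with wave number $k$ and source $f$ are described by the Helmholtz
equation
\begin{equation}
 \left(-\triangle-k^2\right)u=f .
\end{equation}
An unbounded domain is usually truncated with an absorbing layer, for instance by
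exterior complex scaling (ECS). The discrete system is then indefinite and non-normal.
It is commonly solved with a Krylov method preconditioned by a damped version of the
same problem, such as the complex shifted Laplacian \cite{EVO} or the complex stretched
grid (CSG) operator \cite{RVZ}.

Preconditioners of this type have been studied through enclosures of the spectrum
\cite{GEV,GSN}, the field of values \cite{GGS} and the pseudospectrum \cite{Han}. The
effect of eigenvalues near the origin on GMRES for Helmholtz problems is analyzed in
\cite{MGSS,DMMR}. The estimates in these works bound the number of iterations from
above.

The closest work is that of Reps and Vanroose \cite{RV}, who report two effects of the
discretization. First, the pitchfork shaped spectrum of the one-dimensional ECS
Laplacian, found in \cite{RVZ}, branches at a distance of order only $\log^2n$ from the
origin, where $h=1/n$. Second, in two dimensions the number of CSG preconditioned
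iterations has a pronounced maximum at $k=2/h$, which they attribute to modes that are
smooth in one direction and oscillatory in the other. Cools and Vanroose \cite{CV} see
the same maximum for the shifted Laplacian with Dirichlet conditions. The evidence for
the maximum is numerical, and we know of no earlier result on how its height grows
with $n$.

In this paper we prove matching lower and upper bounds for the height. Under the
assumptions of Section~\ref{sec:model} (a fixed linear layer, moderate angles and exact
inversion of the preconditioner) the worst-case number of GMRES steps at $k=2/h$ is
\begin{equation}\label{eq:main}
 N(\varepsilon)\asymp n^2\min\left\{1,\frac{\log(1/\varepsilon)}{\log^2n}\right\}^{\sigma},
 \qquad \sigma=\frac{2\theta_\alpha}{\pi+2\theta_\alpha},
 \qquad 0<\varepsilon\le\frac1n .
\end{equation}
This formula ties the two observations of \cite{RV} together: $\log^2n$ is the length of
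the handle of the pitchfork, and $2\theta_\alpha$ is the angle between the handle and the
real axis. The same order holds without a preconditioner, so at the peak the
preconditioner saves at most a constant factor.

A few small eigenvalues cannot give such a lower bound, because GMRES can remove
outliers \cite{CIKM}. One has to compare the density of the eigenvalues with the density
of zeros available to the residual polynomial. That idea comes from constrained potential
theory \cite{Rak,BK}, where it gives $n$th root asymptotics for real spectra. Here the
spectrum is complex and all scales between $n^{-2}$ and $1$ matter. We treat them together
by combining the maximum principle with a local sampling inequality.

Section~\ref{sec:model} introduces the model problem. The eigenvalues are located in one
dimension in Section~\ref{sec:1d} and for the preconditioned two-dimensional problem in
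Section~\ref{sec:2d}. Section~\ref{sec:lower} contains the lower bounds, at the peak and
near it. The upper bounds follow in Section~\ref{sec:upper}.

\section{Model problem}\label{sec:model}
\subsection{The discrete problem and its preconditioner}
We use the model problem of \cite[Section 2]{RV}. Fix a rational number $R>1$ and angles
\begin{equation}\label{eq:angles}
 0<\theta_\gamma\le\pi/4,\qquad 0<\theta_\beta\le\theta_\gamma/2,
\end{equation}
and put $\gamma=e^{\ii\theta_\gamma}$, $\beta=e^{\ii\theta_\beta}$. The values
$R=5/4$, $\theta_\gamma=\pi/6$, $\theta_\beta=0.18$ of \cite{RV} are included. Let $n$ be
even and such that $m=(R-1)n$ is an integer. The ECS grid has $n$ steps $h=1/n$ followed
by $m$ steps $\gamma h$, with Dirichlet conditions at both ends. It ends in
$R_z=1+(R-1)\gamma$, and $\theta_\alpha=\arg R_z\in(0,\theta_\gamma)$. In the CSG grid the
first $n$ steps are $\beta h$.

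On the CSG grid the negative Shortley--Weller Laplacian, multiplied by $h^2$, is
\[
 (Bu)_i=\begin{cases}
 \beta^{-2}(2u_i-u_{i-1}-u_{i+1}), & 0<i<n,\\[2pt]
 \frac{2}{\beta+\gamma}\left(\frac{u_n-u_{n-1}}{\beta}+\frac{u_n-u_{n+1}}{\gamma}\right), & i=n,\\[2pt]
 \gamma^{-2}(2u_i-u_{i-1}-u_{i+1}), & n<i<n+m,
 \end{cases}
\]
with $u_0=u_{n+m}=0$. The ECS matrix $A$ is the case $\beta=1$. With $E=k^2h^2$ and
$X\oplus X=X\otimes I+I\otimes X$, the two-dimensional Helmholtz matrix and its
preconditioner are
\[
 H=A\oplus A-E,\qquad M=B\oplus B-E .
\]
Let $N_f(\varepsilon)$ be the least degree of a polynomial $p$ with
\[
 p(0)=1,\qquad \|p(HM^{-1})f\|\le\varepsilon\|f\|
\]
in the Euclidean norm. This is the number of steps of right preconditioned GMRES with a
zero initial guess. The worst case is $N(\varepsilon)=\max_fN_f(\varepsilon)$. If $H$ is
invertible, finite termination gives $N(\varepsilon)\le R^2n^2$. The centered point
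source $f_c$ is the unit vector at the node $(n/2,n/2)$.

We abbreviate
\[
 L=\log^2n,\qquad \nu=1-\sigma=\frac{\pi}{\pi+2\theta_\alpha}\in\left(\tfrac23,1\right),
 \qquad e_k=k^2-4n^2 .
\]
All statements are for $n$ sufficiently large. Positive constants $c,C$, and those in
$O(\cdot)$ and $\asymp$, depend only on $R,\theta_\beta,\theta_\gamma$, and $o(1)$ is
uniform as $n\to\infty$. We assume $3\le E\le5$, except in Section~\ref{ssec:poly}, where
$E>0$ is any fixed number on which the constants may depend.

\subsection{Separation of variables}
As for the shifted Laplacian \cite{GEV}, a M\"obius transformation of the spectral
parameter is convenient. Put $\zeta_\infty=E(\beta^2-1)$, which lies in the upper
half-plane, and
\[
 \mu(\zeta)=\frac{\beta^2\zeta}{\zeta-\zeta_\infty},\quad s=\frac{E}{E+\zeta},\quad
 \tau=\frac{s-1}{\beta^{-2}-1},\quad D(\zeta)=\frac{(1-\tau)A+\tau B}{s}.
\]
Then $\tau=\mu/(\mu-1)$ and $(1-\mu)s=\zeta_\infty/(\zeta_\infty-\zeta)$, so that
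\begin{equation}\label{eq:pencil}
 H-\mu(\zeta)M=\frac{\zeta_\infty}{\zeta_\infty-\zeta}\,\cH(\zeta),\qquad
 \cH(\zeta)=D(\zeta)\oplus D(\zeta)-E-\zeta .
\end{equation}
Moreover $M=\beta^{-2}\cH(\zeta_\infty)$. The rows of $D$ have the stencil $(-1,2,-1)$ for
$i<n$, and this stencil divided by $s\gamma^2$ for $i>n$. The remaining row is
$s(Du)_n=a(u_n-u_{n-1})+b(u_n-u_{n+1})$, where
\[
 a=\frac{2(1-\tau)}{1+\gamma}+\frac{2\tau}{\beta(\beta+\gamma)},\qquad
 b=\frac{2(1-\tau)}{\gamma(1+\gamma)}+\frac{2\tau}{\gamma(\beta+\gamma)} .
\]
Let $S$ be the diagonal matrix with entries $1$, $s/a$ and $s\gamma^2b/a$ for $i<n$,
$i=n$ and $i>n$ respectively. Then $SD$ is complex symmetric.

\section{Eigenvalues of the 1D matrix}\label{sec:1d}
Since $D$ is far from normal, we work with its pseudospectrum
\[
 \Lambda=\Lambda(\zeta)=\{\omega:\ \|(D(\zeta)-\omega)u\|\le n^{-20}
 \text{ for some unit vector }u\}.
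\]

\subsection{An enclosure}
\begin{prop}\label{prop:encl}
There is a fixed neighborhood $\mathcal V$ of the segment $[1,\beta^{-2}]$ such that for
$s\in\mathcal V$ every $\omega\in\Lambda$ satisfies
\[
 cn^{-2}\le|\omega|\le C,\qquad
 \Im\omega\le-\frac cn|\omega|^2|4-\omega|+Cn^{-20},
\]
and has distance at least $c|\omega|$ from the negative real axis.
\end{prop}
\begin{proof}
We first show that for $0\le\tau\le1$
\begin{equation}\label{eq:args}
 -\pi/2<\arg(b/a)<0<\arg(s/a)<\arg(s\gamma^2b/a)<\pi/2 .
\end{equation}
The numbers $s,a,b$ are convex combinations of their values at $\tau=0$ and $\tau=1$. By
\eqref{eq:angles} their arguments lie in $[-\theta_\gamma,0]$,
$[-\frac54\theta_\gamma,-\frac12\theta_\gamma]$ and
$[-\frac74\theta_\gamma,-\frac32\theta_\gamma]$. This gives everything except
$\arg(s/a)>0$. Expand $\Im(s\bar a)$ in $(1-\tau)^2$, $\tau^2$ and $\tau(1-\tau)$. The
coefficients are
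\[
 \tan\frac{\theta_\gamma}2,\qquad \tan\frac{\theta_\gamma-\theta_\beta}2,\qquad
 \frac{\sin\frac12(3\theta_\beta+\theta_\gamma)}{\cos\frac12(\theta_\gamma-\theta_\beta)}
 +\frac{\sin(\frac12\theta_\gamma-2\theta_\beta)}{\cos\frac12\theta_\gamma}.
\]
The third is clearly positive if $\theta_\beta\le\theta_\gamma/4$, and otherwise it is at
least $\sin\frac78\theta_\gamma-\tan\frac12\theta_\gamma>0$. So \eqref{eq:args} holds, and
by compactness it holds uniformly on a neighborhood $\mathcal V$, where also
$|s|,|a|,|b|\asymp1$. In particular $|\omega|\le C$.

Let $\|u\|=1$ and $r=(D-\omega)u$ with $\|r\|\le n^{-20}$. Denote by $\Sigma_1,\Sigma_2$ the
sums of $|u_i-u_{i-1}|^2$ over $i\le n$ and $i>n$, and by $P_1,P_0,P_2$ the sums of
$|u_i|^2$ over $i<n$, $i=n$ and $i>n$. Summation by parts in $u^*Sr$ gives
\[
 \omega=\frac{\Sigma_1+(b/a)\Sigma_2}{P_1+(s/a)P_0+(s\gamma^2b/a)P_2}+O(n^{-20}).
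\]
By \eqref{eq:args} the denominator has modulus $\asymp1$, the numerator has modulus
$\asymp\Sigma_1+\Sigma_2\ge cn^{-2}$, and the quotient has its argument in $[-\pi+c,0]$.
Multiplying the numerator by the conjugate of the denominator we also get
\begin{equation}\label{eq:imag}
 \Im\omega\le-c|\omega|(P_0+P_2)+Cn^{-20}.
\end{equation}

It remains to bound $P_0+P_2$ from below. Write $2-\omega=w+1/w$ with $|w|\le1$, and put
$v_i=u_{i-1}-u_i/w$ and $v_i'=u_i-u_{i-1}/w$. For $0<i<n$,
\[
 v_i=wv_{i+1}-r_i,\qquad v'_{i+1}=wv'_i-r_i,\qquad v_1'=-wv_1 .
\]
Row $n$ gives $|v_n|^2\le C(P_0+P_2+n^{-40})$. Hence $|v_i|^2$ and $|v_i'|^2$ are at most
$C(P_0+P_2+n^{-39})$ for all $i\le n$. Now $v_i+wv_i'=(w-1/w)u_i$ and
$(w-1/w)^2=\omega(\omega-4)$. Summing over $i$ and using $\|u\|=1$ yields
$|\omega(4-\omega)|\le Cn(P_0+P_2+n^{-39})$. Insert this in \eqref{eq:imag}.
\end{proof}

As $\Im\zeta_\infty>0$, it follows that $M$ is invertible.

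\subsection{The smooth and the oscillatory eigenvalues}
Write $\omega=4\sin^2(\varphi/2)$ and $s\gamma^2\omega=4\sin^2(\psi/2)$, with
$|\Re\varphi|,|\Re\psi|\le\pi$ up to the symmetries of these relations. Multiply row $n$ of
$D-\omega$ by $s$ and the later rows by $s\gamma^2$. Expansion along row $n$ shows that the
determinant of the resulting matrix is
\begin{equation}\label{eq:det}
 \Delta=\frac{\sin n\varphi\,\sin m\psi}{\sin\varphi\,\sin\psi}
 \left(a\sin\varphi\cot n\varphi+b\sin\psi\cot m\psi-\chi\omega\right),
\end{equation}
where $\chi=s-a/2-s\gamma^2b/2=O(|\zeta|)$. For $\zeta=0$ the equation $\Delta=0$ is the
eigenvalue condition of \cite{RVZ}.

A cofactor of a tridiagonal matrix is the product of a leading principal minor, a
disjoint trailing principal minor and off-diagonal entries. Since
$|\sin i\varphi/\sin\varphi|\le ie^{i|\Im\varphi|}$ for positive integers $i$, every
cofactor here is at most $Cn^3e^{n|\Im\varphi|+m|\Im\psi|}$. By Cramer's rule,
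\begin{equation}\label{eq:small}
 |\Delta|\le Cn^{-16}e^{n|\Im\varphi|+m|\Im\psi|}\qquad(\omega\in\Lambda).
\end{equation}

We need \eqref{eq:det} for small $\zeta$, near $\omega=0$ and near $\omega=4$. Put
$Q(\xi)=4n^2\sin^2(\xi/2n)$. Near $\omega=0$ let $\varphi=\xi/n$, so that $n^2\omega=Q(\xi)$,
and take $\psi=\gamma\varphi(1+O(|\varphi|^2+|\zeta|))$. Then
\begin{equation}\label{eq:low}
 \Delta=\frac a{\sin\psi}\left[\cos\xi\sin m\psi+Z\sin\xi\cos m\psi-Y\sin\xi\sin m\psi\right],
\end{equation}
where
\[
 Z=\frac{b\sin\psi}{a\sin\varphi}=1+\frac{1-\gamma^2}8\varphi^2+O(|\varphi|^4+|\zeta|),
 \qquad Y=\frac{\chi\omega}{a\sin\varphi}=O(|\zeta|).
\]
Near $\omega=4$ let $\varphi=\pi-\eta/n$, so that $n^2(4-\omega)=Q(\eta)$. Now
$\sin^2(\psi/2)$ is close to $\gamma^2$, so $|\sin\psi|\asymp1$ and we can take
$\Im\psi\ge c$. Then $\cot m\psi=-\ii+o(1)$ and
\begin{equation}\label{eq:top}
 \Delta=\frac{a\sin m\psi}{\sin\psi}\left[\cos\eta-Z'\frac{\sin\eta}{\sin(\eta/n)}\right],
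 \qquad Z'=\frac{b\sin\psi\cot m\psi-\chi\omega}{a},
\end{equation}
with $|Z'|\asymp1$.

The next proposition is a rigorous form, for $D(\zeta)$, of the part of the pitchfork
picture of \cite{RVZ,RV} that we need.

\begin{prop}\label{prop:ends}
There is $c_1>0$ such that the following holds for $\zeta=z/n^2$, $|z|\le L$.
\begin{enumerate}
\item[(a)] If $\omega\in\Lambda$, $\Re\omega\le3$ and $n^2\Im\omega\ge-c_1L$, then
$n^2\omega=\pi^2j^2/R_z^2+o(1)$ for an integer $j\ge1$.
\item[(b)] If $\omega\in\Lambda$ and $n^2|4-\omega|\le L$, then
$n^2(4-\omega)=\pi^2l^2+o(1)$ for an integer $l\ge1$.
\item[(c)] For each $j,l\le c_1\log n$ the matrix $D(\zeta)$ has exactly one eigenvalue
$F_j(z)/n^2$ of the first form and exactly one eigenvalue $4-G_l(z)/n^2$ of the second
form. They are simple and holomorphic in $z$.
\end{enumerate}
\end{prop}
\begin{proof}
Fix $c_2>0$ such that $|\Im\xi|+|\Im m\psi|\le\frac12\log n$ for $|\xi|\le c_2\log n$. In
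this disc the bracket in \eqref{eq:low} is $\sin(R_z\xi)+O(1/n)$. For $\omega\in\Lambda$
the estimate \eqref{eq:small} then gives $\xi=\pm\pi j/R_z+O(1/n)$, and $j\ne0$ because
$|\omega|\ge cn^{-2}$. Rouch\'e's theorem gives the statement on $F_j$.

For (a) we must exclude $|\xi|>c_2\log n$. If $|\xi|\ge n^{4/5}$, then
$n^2\Im\omega\le-cn^{1/5}$ by Proposition~\ref{prop:encl}. So let
$c_2\log n<|\xi|<n^{4/5}$. We have $n^2|\Im\omega|\le c_1L$, and $\omega$ stays away from
the negative axis. For small $c_1$ we may therefore take $|\arg\xi|\le\theta_\gamma/2$,
which gives $\Im m\psi\ge c|\xi|$. From
$\Im\omega=2\sin(\Re\varphi)\sinh(\Im\varphi)$ we get, again for small $c_1$,
\[
 |\Im\xi|\le Cc_1L/|\xi|\le\min\left\{\tfrac1{10}\log n,\ \tfrac12\Im m\psi\right\}.
\]
On the other hand \eqref{eq:small} and \eqref{eq:low} imply
\[
 \tfrac14e^{\Im m\psi-|\Im\xi|}\le|\sin(\xi+m\psi)|\le Cn^{-2/5}e^{\Im m\psi+|\Im\xi|}.
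\]
Thus $n^{2/5}\le Cn^{1/5}$, a contradiction.

In (b) we have $|\eta|\le2\log n$, and \eqref{eq:small} and \eqref{eq:top} give
$\sin\eta/\eta=O(e^{|\Im\eta|}/n)$. This forces $\eta=\pm\pi l+O(n^{-1}\log n)$ with
$l\ge1$. The statement on $G_l$ follows from Rouch\'e's theorem applied to
$\sin\eta-\cos\eta\sin(\eta/n)/Z'$.
\end{proof}

\section{Eigenvalues of the preconditioned 2D problem}\label{sec:2d}
We call $z$ a \emph{scaled eigenvalue} if $\det\cH(z/n^2)=0$. By \eqref{eq:pencil},
$\mu(z/n^2)$ is then an eigenvalue of $HM^{-1}$. The scaled eigenvalues that matter combine
a smooth and an oscillatory mode. Their pattern changes at $|z|\asymp L$, the scale of the
branch point.

\subsection{Below the branch point}
The model points
\[
 z^\circ_{jl}=\pi^2\left(j^2/R_z^2-l^2\right),\qquad j,l\ge1,
\]
satisfy $|z^\circ_{jl}|\asymp j^2+l^2$ and lie in the wedge
\[
 \mathcal W=\{x_1e^{-2\ii\theta_\alpha}-x_2:\ x_1,x_2\ge0\}.
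\]
The complement of $\mathcal W$ is the sector $\mathcal S=\{-2\theta_\alpha<\arg z<\pi\}$ of
opening $\pi/\nu$. This angle is the source of the exponent in \eqref{eq:main}.

\begin{prop}\label{prop:inner}
Let $E=4$. There is $c_3\in(0,1)$ with the following properties. If $|z|\le c_3L$,
$\zeta=z/n^2$ and $4+\zeta\in\Lambda+\Lambda$, then $z=z^\circ_{jl}+o(1)$ for some $j,l$.
The zeros of $\det\cH(z/n^2)$ in this disc, counted with multiplicity, are points
$z_{jl}=z^\circ_{jl}+o(1)$, each taken twice. Every pair with
$|z^\circ_{jl}|\le c_3L-1$ occurs.
\end{prop}
\begin{proof}
Let $4+\zeta=\omega+\omega'$ with $\omega,\omega'\in\Lambda$ and $\Re\omega\le3$.
Proposition~\ref{prop:encl} for $\omega'$ gives $n^2\Im\omega\ge-|z|-o(1)$. For small $c_3$
Proposition~\ref{prop:ends}(a) applies, and taking imaginary parts shows that
$j^2\le C(|z|+1)$. Then $n^2|4-\omega'|\le C(|z|+1)$, so (b) applies to $\omega'$, and
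$j,l\le c_1\log n$ if $c_3$ is small. This proves the first claim.

The determinant of $\cH$ is the product of $\omega+\omega'-4-\zeta$ over all ordered pairs
of eigenvalues of $D$. By the above, the only factors that can vanish are
$n^{-2}(F_j(z)-G_l(z)-z)$, and each appears twice. As $F_j-G_l=z^\circ_{jl}+o(1)$ on
$|z|\le L$, Rouch\'e's theorem completes the proof.
\end{proof}

In particular $H$ is invertible at $E=4$.

\subsection{Beyond the branch point}
A finite family $X$ of points in a disc of radius $\rho$ is called \emph{evenly spread} if
every disc of radius $r\le\rho$ contains at most $C(1+|X|r/\rho)$ of them. Beyond the
branch point there are large evenly spread families of eigenvalues close to both halves of
the real axis.

\begin{prop}\label{prop:outer}
There are $c_0>0$ and a list of scaled eigenvalues $z_{jl}$, with distinct labels $(j,l)$
and $l$ odd, such that the following holds. If $L+|e_k|\le T\le c_0n^2$ and $x\in[-T,T]$,
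then for some $\rho$ with $\sqrt T\le\rho\le C\sqrt T\log n$ the disc $|z-x|\le\rho$
contains an evenly spread family of at least $c\rho$ members of the list, all with
$j,l\le C\sqrt T$.
\end{prop}
\begin{proof}
Let $K$ be a large constant. Until $K$ is fixed at the end of the proof, the other
constants do not depend on it. Put $\vartheta=\theta_\gamma/10$. Let $J$ be a power of two
with $K\log n\le J\le n/K$, put $\lambda=\log(n/J)\ge\log K$, and let $|z|\le J^2/K$.

\emph{The one-dimensional eigenvalues.} On the disc $|\xi-\pi J|\le2\pi\vartheta J$ we have
$\Im m\psi\ge cJ$, so $\ii\cot m\psi=1+O(n^{-3})$. By \eqref{eq:low} the equation
$\Delta=0$ reads
\[
 e^{2\ii\xi}=\frac{\tilde Z+1}{\tilde Z-1},\qquad
 \tilde Z=\ii Z\cot m\psi-\ii Y=1+\frac{(1-\gamma^2)\xi^2}{8n^2}\left(1+O(1/K)\right).
\]
The quotient has a holomorphic logarithm, equal to $2\lambda+O(1)$, and $\lambda\le J/K$.
For complex $j$ with $|j-J|\le\vartheta J$, Rouch\'e's theorem gives a unique solution in
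the disc of $\xi=\pi j-\frac\ii2\log\frac{\tilde Z+1}{\tilde Z-1}$. In the same way we
solve $\eta=\pi l+\arctan(\sin(\eta/n)/Z')$, which comes from \eqref{eq:top}. The solutions
\begin{equation}\label{eq:roots}
 \xi_j(z)=\pi j-\ii\lambda+O(1),\qquad \eta_l(z)=\pi l+O(1/K)
\end{equation}
are holomorphic in the index and in $z$. Put $F_j=Q(\xi_j)$ and $G_l=Q(\eta_l)$. For
integer indices, $F_j/n^2$ and $4-G_l/n^2$ are eigenvalues of $D(z/n^2)$.

Now restrict to real $j,l$ within $\vartheta J/2$ of $J$ and to $|z|\le J^2/(2K)$. By
Cauchy's estimates, $\partial_j\xi_j$ and $\partial_l\eta_l$ equal $\pi+O(1/J)$, and the
derivatives in $z$ are $O(K/J^2)$. Since $Q'(\xi)=2n\sin(\xi/n)$, we obtain
\begin{equation}\label{eq:deriv}
\begin{gathered}
 |\partial_jF_j|\le CJ,\qquad \Im\partial_jF_j\le-\lambda,\qquad
 \Re\partial_lG_l\ge J,\qquad|\Im\partial_lG_l|\le C,\\
 |\partial_zF_j|+|\partial_zG_l|=o(1),\qquad F_j-G_l=Q(\pi j)-Q(\pi l)+O(J\lambda).
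\end{gathered}
\end{equation}
For integers $j,l$ the equation $z=F_j(z)-G_l(z)-e_k$ therefore has at most one solution
$z_{jl}$ in $|z|\le J^2/(2K)$, and this solution is a scaled eigenvalue. The list consists
of all these solutions with $l$ odd. The labels are distinct because $j$ determines $J$.

\emph{The family.} Given $T$ and $x$, take $J$ between $K^2\sqrt T$ and $2K^2\sqrt T$. This
is admissible for $c_0\le1/(4K^6)$, and $|e_k|+|x|+J\lambda\le3J^2/K^2$. The function
$l\mapsto Q(\pi l)$ has derivative $\asymp J$. So for each integer $j$ with
$|j-J|\le\vartheta J/4$ there are $\asymp\lambda$ odd $l$ in our range with
\[
 |Q(\pi j)-Q(\pi l)-e_k-x|\le J\lambda .
\]
For these pairs \eqref{eq:deriv} and Rouch\'e's theorem show that $z_{jl}$ exists and that
$|z_{jl}-x|\le\rho=CJ\lambda$. They form a family $X$ with $|X|\asymp\rho$.

\emph{The spreading.} Suppose that two members satisfy $|z_{jl}-z_{j'l'}|\le2r$. With all
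functions evaluated at $z_{jl}$ we have $|(F_j-F_{j'})-(G_l-G_{l'})|\le4r$. The real and
imaginary parts give, by \eqref{eq:deriv},
\[
 J|l-l'|\le CJ|j-j'|+4r,\qquad \lambda|j-j'|\le C|l-l'|+4r .
\]
As $\lambda$ is large, $|j-j'|\le Cr/\lambda$. If $j=j'$, then $|l-l'|\le4r/J$. A disc of
radius $r\le\rho$ thus contains at most $C(1+r/\lambda)(1+r/J)\le C(1+r)$ members. Fixing
$K$ completes the proof.
\end{proof}

\subsection{The right hand side}
The \emph{listed eigenvalues} are those of Proposition~\ref{prop:outer} and, if $E=4$,
those of Proposition~\ref{prop:inner} with $l$ odd. Each label is used at most twice. For
a polynomial $p$ put
\[
 [p]=\max\frac{|p(\mu(z_{jl}/n^2))|}{(j+l)^2},
\]
where the maximum is over the listed eigenvalues.

\begin{prop}\label{prop:rhs}
There is a unit vector $f_*$ such that for all polynomials $p$
\[
 \|p(HM^{-1})f_*\|\ge c\,[p],\qquad \|p(HM^{-1})f_c\|\ge cn^{-2}[p].
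\]
\end{prop}
\begin{proof}
A listed eigenvalue comes from a smooth eigenvector $u$ and an oscillatory eigenvector $v$
of $D$. Let $y_{jl}$ be the normalization of $Su\otimes Sv$. As $SD$ is symmetric,
$y_{jl}^T\cH=0$, and by \eqref{eq:pencil} $y_{jl}^THM^{-1}=\mu y_{jl}^T$. Hence
$\|p(HM^{-1})f\|\ge|p(\mu)|\,|y_{jl}^Tf|$ for every $f$.

Ball's complex plank theorem \cite{Ball} states that for unit vectors $y_i$ in a complex
Hilbert space and numbers $t_i\ge0$ with $\sum t_i^2=1$ there is a unit vector $f$ with
$|\langle f,y_i\rangle|\ge t_i$ for all $i$. Since $\sum(j+l)^{-4}<\infty$, it provides
$f_*$.

For $f_c$ we use the explicit eigenvectors of $D$. Their entries are $\sin i\varphi$ for
$i\le n$, and $\sin n\varphi\,\sin((n+m-i)\psi)/\sin m\psi$ for $i\ge n$. In all our cases
$|\Im m\psi|\ge c$, so their norm is at most $C\sqrt n\,e^{n|\Im\varphi|}$. For $u$ we have
$c\le|\Im\xi|\le\log n+C$, either from $\xi=\pi j/R_z+o(1)$ or from \eqref{eq:roots}. Thus
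$|u_{n/2}|=|\sin(\xi/2)|\ge cn^{-3/2}\|u\|$. For $v$ the number $\eta$ is close to an odd
multiple of $\pi$, so $|v_{n/2}|=|\sin(\eta/2)|\ge cn^{-1/2}\|v\|$. Therefore
$|y_{jl}^Tf_c|\ge cn^{-2}$.
\end{proof}

\section{Lower bounds for the number of iterations}\label{sec:lower}
By Proposition~\ref{prop:rhs} it is enough to bound $|p(0)|$ when $[p]\le1$. Throughout
this section $q(z)=p(\mu(z/n^2))$. This rational function has its only pole at
$n^2\zeta_\infty$, of order at most $\deg p$.

We compare $\log|q|$ with a barrier. At a point where their difference is maximal,
$\log|q|$ can grow no faster than the barrier does. A function of such limited growth
cannot be small at all nearby eigenvalues, as the following inequality of Cartan--Remez
type shows.

\begin{prop}\label{prop:sample}
Let $X$ be evenly spread in $|z-x|\le\rho$. Let $q$ be holomorphic on $|z-x|\le4\rho$ with
$|q|\le e^V|q(x)|$ there, where $V\ge0$. If $|X|\ge C(V+1)$ with $C$ large enough, then
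$|q(x)|\le e^{CV}\max_X|q|$.
\end{prop}
\begin{proof}
We may assume $x=0$, $\rho=1$ and $q(0)=1$. By Jensen's formula $q$ has at most $V/\log2$
zeros $a_i$ in $|z|<2$. Let $\mathcal B$ be their Blaschke product for this disc. The
function $V-\log|q/\mathcal B|$ is nonnegative and harmonic there, and at most $V$ at $0$.
By Harnack's inequality it is at most $3V$ for $|z|\le1$. Hence
\[
 \log|q(z)|\ge-2V+\sum_i\log\left(|z-a_i|/3\right),\qquad|z|\le1 .
\]
Discard the points of $X$ within $1/|X|$ of a zero. There are at most $CV\le|X|/2$ of them.
For each $i$ the sum of $\log^+(1/|z-a_i|)$ over the remaining points is at most
$\int_{1/|X|}^1C(1+|X|r)\,dr/r\le C|X|$. So the mean of $\log|q|$ over these points is at
least $-CV$.
\end{proof}

\subsection{Down to the branch point}
\begin{prop}\label{prop:step1}
There are $c,\delta_0>0$ such that, if $|e_k|\le cn^2$, $\deg p\le\delta n^2$ with
$\delta\le\delta_0$, and $[p]\le1$, then
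\[
 \log|q(z)|\le C\delta\sqrt{L+|e_k|}\,\log n+\log(L+|e_k|)+C\qquad(|z|\le L).
\]
\end{prop}
\begin{proof}
We may assume $2c_0\le|\zeta_\infty|$. Let $g_r$ be the Green function of the complement of
$[-r,r]$ in the Riemann sphere with pole $\zeta_\infty$, extended by zero. Let $U$ be the
mean of $g_r$ over $c_0/4\le r\le c_0/2$. The Joukowski map shows that
$|\nabla g_r|\le C|\zeta^2-r^2|^{-1/2}$ for $|\zeta|\le c_0$, and the mean of this bound
over $r$ is bounded. So $U$ is Lipschitz on $|\zeta|\le c_0$. Also $U\ge0$ and $U(0)=0$.

Let $K\ge1$ be a constant to be chosen, and put $T_0=|e_k|+K^2L\le c_0n^2/2$ and
$\mathcal I=[-c_0n^2/2,c_0n^2/2]$. The function
\[
 W(z)=\min\left\{\Re\sqrt{T_0+|\Im z|+\ii\Re z},\ n\sqrt{c_0/8}\right\}
\]
is positive, and it is constant for $|z|\ge c_0n^2/4$. Hence $W$ and $\log W$ are
superharmonic outside $\mathcal I$. For $x\in\mathcal I$ and $T=T_0+|x|$ we have
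\begin{equation}\label{eq:W}
 \sqrt T/3\le W(x)\le\sqrt T,\qquad|W(z)-W(x)|\le2|z-x|/\sqrt T .
\end{equation}
The barrier is
\[
 \Phi(z)=\delta n^2U(z/n^2)+K\delta\,W(z)\log n+2\log W(z).
\]
The difference $\log|q|-\Phi$ is bounded above near $n^2\zeta_\infty$, so it extends to a
subharmonic function on the sphere minus $\mathcal I$. It therefore attains its maximum at
some $x\in\mathcal I$.

Take $\rho$ and $X$ from Proposition~\ref{prop:outer} for this $x$ and $T=T_0+|x|$. By
\eqref{eq:W} and $\sqrt T\ge K\log n$, on the disc $|z-x|\le4\rho$ we have
\[
 \log|q(z)|-\log|q(x)|\le\Phi(z)-\Phi(x)\le V:=C\delta\rho+C,
\]
with $C$ independent of $K$. Since $|X|\ge c\rho$ and $\rho\ge\log n$,
Proposition~\ref{prop:sample} applies if $\delta_0$ is small. As $|q|\le CT$ on $X$, it gives
\[
 \log|q(x)|\le\log T+C\delta\sqrt T\log n+C .
\]
For a large enough $K$ this is at most $\Phi(x)+C$, by \eqref{eq:W}. Thus
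$\log|q|\le\Phi+C$ everywhere. For $|z|\le L$ we have $n^2U(z/n^2)\le CL$ and
$W(z)\le C\sqrt{T_0}$, which gives the claim.
\end{proof}

\subsection{From the branch point to the origin}
\begin{prop}\label{prop:step2}
Let $E=4$. There is $c>0$ such that, if $1\le t\le cL$, $\deg p\le n^2(t/L)^\sigma$ and
$[p]\le1$, then $|p(0)|\le e^{Ct}$.
\end{prop}
\begin{proof}
Put $L'=c_3L/2$. Proposition~\ref{prop:step1} with $\delta=(t/L)^\sigma$ gives
\begin{equation}\label{eq:apriori}
 \log|q(z)|\le Ct(L'/t)^\nu\qquad(|z|\le L').
\end{equation}
In $\mathcal S$ write $z=re^{\ii(\phi-2\theta_\alpha)}$ with $0<\phi<\pi/\nu$, and define the
harmonic function
\begin{align*}
 \Psi(z)={}&Kt\left(\frac{L'}t\right)^{\nu}
 \left[2\left(\frac r{L'}\right)^{\nu}\sin\nu\phi+\left(\frac r{L'}\right)^{2\nu}\cos2\nu\phi\right]\\
 &+t\left(\frac rt\right)^{\nu^2}\cos\left(\nu^2\phi-\frac{\nu\pi}2\right).
\end{align*}
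It takes the same values on the two edges of $\mathcal S$. We extend it continuously to
$\mathcal W$ as a function of $r$ alone. For $r\le L'$ the bracket is at least
$(r/L')^{2\nu}$, because $\cos2\nu\phi=1-2\sin^2\nu\phi$. Hence
\begin{equation}\label{eq:Psi}
 \Psi\ge ct(r/t)^{\nu^2}\qquad(r\le L'),
\end{equation}
and by \eqref{eq:apriori} we can fix the constant $K$ so that $\log|q|\le\Psi$ for
$L'/2\le r\le L'$.

Since $\Psi(0)=0$, it suffices to show that the maximum of $\log|q|-\Psi$ on $|z|\le L'$ is
at most $Ct$. Suppose that it is positive. By the maximum principle it is attained at a
point $x=x_1e^{-2\ii\theta_\alpha}-x_2\in\mathcal W$ with $T=|x|<L'/2$. Here
$x_1+x_2\le CT$. Put
\[
 \rho=K_1t(1+T/t)^\nu
\]
with a large constant $K_1$. Once $K_1$ is fixed, $4\rho\le L'/2$ if $t/L$ is small enough.
On the disc $|z-x|\le4\rho$,
\[
 \log|q(z)|-\log|q(x)|\le\Psi(z)-\Psi(x)\le V:=C\rho\left(\frac t{T+\rho}\right)^{\sigma}.
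\]
Indeed, if $8\rho\le T$ this follows from $|\nabla\Psi|\le C(t/r)^\sigma$ for $r\ge t$.
Otherwise it follows from $0\le\Psi\le Ct(\rho/t)^\nu$ on the disc.

Next we select eigenvalues near $x$. Consider the numbers $\pi^2j^2/|R_z|^2$ in
$[x_1,x_1+\rho/4]$ and the numbers $\pi^2l^2$, $l$ odd, in $[x_2,x_2+\rho/4]$. Every
subinterval of length $\ell=C\sqrt{T+\rho}$ contains one of them. Moreover
$\rho^2/\ell^2\ge cK_1$, as $2\nu>1$. Divide both intervals into pieces of length $\ell$ and
choose one number from every second piece. The resulting points $z^\circ_{jl}$ lie within
$\rho/2$ of $x$ and have mutual distances at least $c\ell$. By Proposition~\ref{prop:inner}
the corresponding $z_{jl}$ form an evenly spread family $X$ in $|z-x|\le\rho$, with
\[
 |X|\asymp\rho^2/(T+\rho),\qquad\max_X|q|\le C(T+\rho).
\]
These constants do not depend on $K_1$, and
\[
 \frac{V+1}{|X|}\le C\,\frac{t^\sigma(T+\rho)^\nu}{\rho}+\frac C{K_1}\le CK_1^{-\sigma}.
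\]
So we can fix $K_1$ such that Proposition~\ref{prop:sample} applies. It yields
\[
 \log|q(x)|\le\log\left(C(T+\rho)\right)+CV\le Ct(1+T/t)^{2\nu-1}.
\]
As $2\nu-1<\nu^2$, this and \eqref{eq:Psi} give $\log|q(x)|-\Psi(x)\le Ct$.
\end{proof}

\begin{thm}\label{thm:lower}
Consider the model problem of Section~\ref{sec:model}, with angles satisfying
\eqref{eq:angles}. There are $c,\varepsilon_0>0$ such that for all large $n$ the following
holds.
\begin{enumerate}
\item[(a)] If $k=2/h$ and $0<\varepsilon\le\varepsilon_0$, then
\[
 N(\varepsilon)\ge cn^2\min\left\{1,\frac{\log(1/\varepsilon)}{\log^2n}\right\}^\sigma .
\]
If $\varepsilon\le n^{-3}$, the same bound holds for $N_{f_c}(\varepsilon)$.
\item[(b)] If $\kappa=|k^2-4/h^2|^{1/2}\le cn$ and $0<\varepsilon\le n^{-5}$, then
\[
 N_{f_c}(\varepsilon)\ge cn^2\min\left\{1,\frac{\log(1/\varepsilon)}{(\kappa+\log n)\log n}\right\}.
\]
\end{enumerate}
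\end{thm}
\begin{proof}
(a) Let $t=c'\min\{L,\log(1/\varepsilon)\}$ with $c'$ small. Then $t\ge1$ if
$\varepsilon_0$ is small. Let $p(0)=1$ and $\deg p\le n^2(t/L)^\sigma$. By
Proposition~\ref{prop:step2} and homogeneity, $[p]\ge e^{-Ct}\ge\varepsilon^{1/4}$. By
Proposition~\ref{prop:rhs} the residuals for $f_*$ and $f_c$ are at least
$c\varepsilon^{1/4}$ and $cn^{-2}\varepsilon^{1/4}$. These exceed $\varepsilon$ in the stated
ranges.

(b) Let $\delta$ be a small constant times the minimum in the statement. If $p(0)=1$ and
$\deg p\le\delta n^2$, Proposition~\ref{prop:step1} at $z=0$ gives
$[p]\ge cn^{-2}\varepsilon^{1/10}$. The residual for $f_c$ is then at least
$cn^{-4}\varepsilon^{1/10}>\varepsilon$.
\end{proof}

Part (b) shows that the effect is not confined to one wave number. For
$\varepsilon\le n^{-5}$ the point source needs at least $cn^{3/2}$ steps on the whole
interval $|k-2/h|\le1$.

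\section{Upper bounds for the number of iterations}\label{sec:upper}
\subsection{Residual polynomials}\label{ssec:poly}
\begin{prop}\label{prop:kron}
If $s\in\mathcal V$ and $E+\zeta\notin\Lambda+\Lambda$, then
$\|\cH(\zeta)^{-1}\|\le Cn^{60}$.
\end{prop}
\begin{proof}
Put $\epsilon=n^{-20}$ and tile the plane with closed squares of side $\epsilon/4$. Let
$\mathcal K$ be the union of the squares that contain a point where the smallest singular
value of $D-\omega$ is at most $\epsilon/2$. Then $\mathcal K\subset\Lambda$, the spectrum of
$D$ is interior to $\mathcal K$, and $\partial\mathcal K$ has length at most $C/\epsilon$. On
$\partial\mathcal K$ we have $\|(\omega-D)^{-1}\|\le2/\epsilon$. On all of $\mathcal K$ the
hypothesis gives $\|(D+\omega-E-\zeta)^{-1}\|\le1/\epsilon$. The claim now follows from
\[
 \cH^{-1}=\frac1{2\pi\ii}\oint_{\partial\mathcal K}
 (\omega-D)^{-1}\otimes(D+\omega-E-\zeta)^{-1}\,d\omega,
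\]
which is verified by multiplying with
$\cH=(D-\omega)\otimes I+I\otimes(D+\omega-E-\zeta)$.
\end{proof}

The segment $s\in[1,\beta^{-2}]$ corresponds to a circular arc from $\zeta=0$ to
$\zeta_\infty$. It leaves the real axis transversally and stays in the upper half-plane.
Let $\cU$ be the union of a small disc $|\zeta|<r_0$ and a much thinner tubular
neighborhood of the arc. We choose it so that $s\in\mathcal V$ on $\overline\cU$, and
$\Im\zeta\ge c$ on the part outside the disc. For small $|y|$ the set
$\cU_y=\cU\cap\{\Im\zeta>y\}$ is a Jordan domain. By Proposition~\ref{prop:encl},
\begin{equation}\label{eq:free}
 E+\zeta\notin\Lambda+\Lambda\qquad(\zeta\in\overline\cU,\ \Im\zeta\ge n^{-2}).
\end{equation}

The next construction combines two standard devices, Faber polynomials and the removal of
outliers; see \cite{DTT,CIKM,GSN}.

\begin{prop}\label{prop:faber}
Let $\Omega\subset\cU$ be a Jordan domain with a piecewise smooth boundary of length at most
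$C$, and let $g$ be its Green function. Suppose that $\Omega$ contains the discs
$|\zeta|<n^{-2}$ and $|\zeta-\zeta_\infty|<c$, that $E+\zeta\notin\Lambda+\Lambda$ on
$\partial\Omega$, and that $H$ is invertible. Let $\zeta_i$ be the zeros of $\det\cH$ in
$\Omega$, with multiplicity. Then for $0<\varepsilon<1$
\[
 N(\varepsilon)\le1+\frac{C\log(n/\varepsilon)+\sum_ig(0,\zeta_i)}{g(0,\zeta_\infty)} .
\]
\end{prop}
\begin{proof}
Let $\Theta_w$ map $\Omega$ conformally onto the unit disc with $\Theta_w(w)=0$, and put
$\Xi=\Theta_{\zeta_\infty}^{-d}\prod_i\Theta_{\zeta_i}$. We regard $\Xi$ as a function of
$\mu$. It is holomorphic outside the curve $\Gamma=\mu(\partial\Omega)$, has modulus one on
$\Gamma$, and has a pole of order $d$ at infinity. Let $p$ be its polynomial part at
infinity. By \eqref{eq:pencil},
\[
 (\mu-HM^{-1})^{-1}=(\zeta/\zeta_\infty-1)\,M\cH(\zeta)^{-1},
\]
and the zeros of $\Xi$ cancel all poles of this resolvent outside $\Gamma$. In the Cauchy
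integrals for $p(HM^{-1})$ and $p(0)$ over a large circle we can replace $p$ by $\Xi$,
because $\Xi-p=O(1/\mu)$. Shrinking the circle to $\Gamma$ gives
\[
 p(HM^{-1})=\frac1{2\pi\ii}\oint_\Gamma\Xi\,(\mu-HM^{-1})^{-1}d\mu,\qquad
 p(0)=\Xi(0)+\frac1{2\pi\ii}\oint_\Gamma\Xi\,\frac{d\mu}\mu .
\]
Hence $\|p(HM^{-1})\|\le Cn^{60}$ by Proposition~\ref{prop:kron}, and
$|p(0)|\ge|\Xi(0)|-Cn^2$. So $p/p(0)$ achieves the tolerance as soon as
\[
 \log|\Xi(0)|=d\,g(0,\zeta_\infty)-\sum_ig(0,\zeta_i)\ge\log(n^{61}/\varepsilon).\qedhere
\]
\end{proof}

To estimate $g$ we use an elementary fact. Let $u$ be positive and harmonic in a circular
sector of radius $r_1$ and fixed opening $\pi/\nu'$, and let $u(r)$ be its value on the
bisector at distance $r$ from the vertex. Then
\begin{equation}\label{eq:hopf}
 u(r)\ge c\,(r/r_1)^{\nu'}u(r_1/2),\qquad0<r\le r_1/2 .
\end{equation}
To see this, map the sector to a half-disc by a power, and apply Harnack's inequality in the
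inscribed disc that touches the image of the vertex.

\begin{cor}\label{cor:off}
Assume \eqref{eq:angles}. If $kh>0$ is fixed and different from $2$ and $2\sqrt2$, then
$N(\varepsilon)\le Cn\log(n/\varepsilon)$ for $0<\varepsilon<1$ and large $n$, with $C$
depending also on $kh$.
\end{cor}
\begin{proof}
Take $r_0$ less than half the distance from $E$ to $\{0,4,8\}$. If $|\zeta|\le r_0$ and
$E+\zeta=\omega+\omega'$ with $\omega,\omega'\in\Lambda$, then one of the two has distance at
least $r_0/2$ from $\{0,4\}$. Proposition~\ref{prop:encl} gives $\Im\zeta\le-2c'/n$ for some
$c'>0$. Together with \eqref{eq:free} this shows that Proposition~\ref{prop:faber} applies to
$\Omega=\cU_{-c'/n}$, with no zeros $\zeta_i$. Finally $g(0,\zeta_\infty)\ge c/n$ by
\eqref{eq:hopf} with $\nu'=1$.
\end{proof}

\subsection{The height of the peak}
\begin{thm}\label{thm:main}
Consider the model problem of Section~\ref{sec:model}, with angles satisfying
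\eqref{eq:angles}, and let $k=2/h$. For all large $n$ and $0<\varepsilon\le1/n$,
\[
 N(\varepsilon)\asymp n^2\min\left\{1,\frac{\log(1/\varepsilon)}{\log^2n}\right\}^\sigma,
 \qquad\sigma=\frac{2\theta_\alpha}{\pi+2\theta_\alpha}.
\]
For $\varepsilon\le n^{-3}$ the count $N_{f_c}(\varepsilon)$ for the centered point source has
the same order.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:lower} only the upper bound for $N$ remains. Put
$t=\log(1/\varepsilon)\ge\log n$ and $L'=c_3L/2$. If $t\ge L'/4$, finite termination
suffices. So let $t<L'/4$. There are $O(t)$ points $z^\circ_{jl}$ of modulus at most $3t$.
Hence there is a $T\in[t,2t]$ such that the circle $|z-\ii|=T$ has distance at least $c$
from all $z^\circ_{jl}$. In the variable $z=n^2\zeta$ we take the Jordan domain
\[
 \Omega=n^2\cU_{1/n^2}\ \cup\ \{z:\ z-\ii\in\mathcal S,\ |z-\ii|<L'\}\ \cup\ \{|z-\ii|<T\}.
\]
The second set has distance at least $\cos2\theta_\alpha>0$ from $\mathcal W$. By
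\eqref{eq:free} and Proposition~\ref{prop:inner}, the hypotheses of
Proposition~\ref{prop:faber} hold, and all zeros $z_i=n^2\zeta_i$ lie in the third set.

At most $Cr$ of these zeros have modulus at most $r$, for every $r>0$. The distance from $0$
to $\partial\Omega$ is at most $2T$, so Koebe's one-quarter and growth theorems give
$g(0,z_i)\le\log(32T/|z_i|)$. Therefore
\[
 \sum_ig(0,z_i)\le\int_0^{32T}Cr\,\frac{dr}r\le CT .
\]

Now let $u$ be the Green function with pole $n^2\zeta_\infty$. By domain monotonicity,
$u\ge c$ at the point $\ii+\ii r_0n^2/4$. We move towards the origin in three steps. First,
\eqref{eq:hopf} in the upper half-disc of radius $r_0n^2/2$ about $\ii$ gives $u\ge cL/n^2$ at
$\ii+\ii L'/2$. Next, Harnack's inequality and \eqref{eq:hopf} in the second set give
$u\ge c(L/n^2)(T/L)^\nu$ on its bisector at distance $T/2$ from $\ii$. Last, Harnack's
inequality in the third set transfers this bound to $z=0$. Proposition~\ref{prop:faber} now
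yields
\[
 N(\varepsilon)\le1+\frac{CTn^2}{L(T/L)^\nu}\le Cn^2(t/L)^\sigma .\qedhere
\]
\end{proof}

\begin{cor}\label{cor:other}
Theorem~\ref{thm:main} also holds for the exactly inverted complex shifted Laplacian
$M=A\oplus A-(1+\varsigma)E$ with any fixed $\varsigma$ such that $\Im\varsigma>0$, with
constants depending on $\varsigma$. It holds as well for unpreconditioned GMRES, $M=I$.
\end{cor}
\begin{proof}
In both cases take $s\equiv1$ and $D\equiv A$, so that $\cH(\zeta)=H-\zeta$.
Sections~\ref{sec:1d} and \ref{sec:2d} apply without change. For the shifted Laplacian,
\eqref{eq:pencil} holds with $\zeta_\infty=\varsigma E$ and $\mu=\zeta/(\zeta-\zeta_\infty)$,
and the arc in the definition of $\cU$ is replaced by the segment $[0,\zeta_\infty]$. For
$M=I$ take $\mu=\zeta$ and $\zeta_\infty=\infty$, so that the resolvent is $-\cH^{-1}$, and let
$\cU_y$ be the complement in the sphere of $\{|\zeta|\le C,\ \Im\zeta\le y\}$ with
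$C>2\|A\|+E+1$. The remaining arguments are the same.
\end{proof}

\section{Discussion and Conclusions}
For the model problem with angles as in \eqref{eq:angles}, the maximum at $k=2/h$ is a change
of order in the cost of GMRES. For a tolerance $n^{-3}$, say, the number of steps is
$O(n\log n)$ at any fixed $kh\notin\{2,2\sqrt2\}$, and it has the exact order
$n^2/(\log n)^\sigma$ at the peak. With the parameters of \cite{RV} we have
$\theta_\alpha\approx0.102$ and $\sigma\approx0.061$.

This limits what can be gained by tuning the absorbing layer, as proposed in \cite{RV}. Among
fixed parameters satisfying \eqref{eq:angles}, the width and the angle of the layer affect only
the constants and the exponent $\sigma\in(0,1/3)$. The angle of the preconditioner affects only
the constants. Parameters that vary with $n$ are not covered.

The statements on $N(\varepsilon)$ also hold for left preconditioning, since $M^{-1}H$ has the
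same eigenvalues and the same resolvent bound. The experiments in \cite[Section 6]{RV} have
layers on all four sides of the square. For $n$ divisible by four, the grid functions that are
odd about both center lines form an invariant subspace, on which the problem is ours with $n/2$
interior steps. So the worst-case lower bound carries over, with
$\theta_\alpha=\arg(1+2(R-1)\gamma)$.

The results are asymptotic and we have not estimated the constants. A grid with $kh$ near $2$ is
too coarse for an accurate solution, but such grids occur as coarse levels of multigrid methods,
where GMRES has been used as a smoother \cite{EEO}.

Three questions remain open. For a small fixed tolerance we have only shown that
$N(\varepsilon)$ lies between $cn^2/(\log n)^{2\sigma}$ and $Cn^2/(\log n)^\sigma$. We have not
determined the height of the second peak at $kh=2\sqrt2$. Finally, the proofs assume exact
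inversion of the preconditioner, and they do not apply to flexible GMRES with a nonlinear
multigrid cycle.

\end{document}
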